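\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Secure Decentralized Pliable Index Coding with Random Side Information: Polylogarithmic Length is Achievable, but not by Scalar Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure decentralized Pliable Index CODing (PICOD), $n$ users who each hold some of $m$ messages broadcast to one another. Every user must decode one new message and learn nothing about any other single message. Earlier work treats special side information patterns, mainly circular ones. We consider the random model in which each user holds each message independently with a fixed probability, for $C\ln^6 n\le m\le \exp(n^{1/4})$. We prove that, with high probability, a vector linear code on very long messages attains length $O(\ln^6 n)$ with zero error and exact security, and that every code needs length $\Omega(\sqrt{\ln n})$. In contrast, secure scalar linear codes need length $\Omega(\sqrt n/\ln n)$ even with a central transmitter, and do not exist when $m$ is of smaller order than this. The upper bound follows from a deterministic theorem on large, well separated side information sets with nearly equal pairwise overlaps.
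\end{abstract}

\section{Introduction}

This paper asks whether the exponential saving offered by Pliable Index CODing (PICOD) is still available when the code must be both secure and decentralized.

\paragraph*{Index Coding}
In Index Coding (IC), a transmitter holding $m$ messages serves $n$ users over a noiseless broadcast channel. Each user stores some messages and requests a specified new one. The aim is to minimize the length of the broadcast~\cite{BBJK}. In the worst case this length is linear in $n$.

\paragraph*{Pliable Index Coding}
In PICOD, introduced by Brahma and Fragouli~\cite{BF}, a user accepts any message that it does not have. Length $O(\ln^2 n)$ then suffices. For random side information, with $m$ polynomial in $n$, Song and Fragouli showed that the best linear code has length $\Theta(\ln n)$~\cite{SF}. These short codes may let a user decode many messages.

\paragraph*{Decentralized Problems}
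Without a central transmitter, the users must form the coded symbols from what they store. Porter and Wootters showed that this at most doubles the length of a linear index code~\cite{PW}. The pliable version is due to Liu and Tuninetti~\cite{LTdec}.

\paragraph*{Secure Centralized Problems}
Security of single messages, and of small blocks of messages, was studied for IC in~\cite{DSC}. Narayanan et al.\ considered security against the users themselves~\cite{PIC}. They gave a necessary condition and a sufficient condition for feasibility without keys. They also gave a four-user example with keys in which vector linear codes beat scalar ones. Secure PICOD was studied in~\cite{SR,LTpriv} for circular side information, where each user holds $s$ cyclically consecutive messages. For $s<m/2$, security raises the optimal linear length from at most two to about $m/(2s)$.

\paragraph*{Secure Decentralized Problems}
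For circular side information, Liu and Tuninetti found that decentralization raises the linear length further, to about $3m/(2s)$~\cite{LTsec}. In~\cite{LTopt}, which is our starting point, they listed the linearly infeasible cases and gave schemes within an additive constant of their converse. They named other side information structures as the next question. The recent work~\cite{PAKS} treats a chain of overlapping intervals with several demands per user, and its length is at least $n$. To our knowledge, no sublinear length was known for secure PICOD with random side information, even with a central transmitter, and feasibility was open when users far outnumber messages.

{\bf Contributions:}
We determine the optimal length for random side information up to the exponent of the logarithm. For a fixed storage probability and $C\ln^6n\le m\le\exp(n^{1/4})$, we show that with high probability
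(i) the secure decentralized problem is feasible, and its optimal length over all codes and all message sizes lies between $\Omega(\sqrt{\ln n})$ and $O(\ln^6 n)$; and
(ii) every secure scalar linear code, even a centralized one, has length $\Omega(\sqrt n/\ln n)$.
The exponential saving of PICOD thus survives both constraints, but scalar linear codes cannot realize it. When $m$ is a large enough fixed power of $\ln n$, the problem is feasible although it has no scalar linear solution. The upper bound in (i) follows from a deterministic sufficient condition that involves only the sizes of intersections of side information sets.

The idea that very long messages can overcome counting bounds comes from amortized secret sharing, in particular from Applebaum and Arkis~\cite{AA}; see also~\cite{ABFNP}. Lemma~\ref{lem:align} below is a linear algebraic relative of their conditional disclosure of secrets at constant rate. Those schemes protect the secret but not the shares. Here the only available keys are other messages, which must themselves remain secret. We meet this requirement with flows in a slightly subcritical random network. The proof of (ii) counts zero patterns of polynomials, as was done for random IC in~\cite{ABGMM}.

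{\bf Paper Organization:}
The model is defined in Section~\ref{sec:model} and the results are stated in Section~\ref{sec:main}. Sections~\ref{sec:ach}, \ref{sec:random} and~\ref{sec:scalar} prove the three theorems. Section~\ref{sec:end} lists open questions. The lemmas are proved in the Appendices.

\section{Problem formulation}
\label{sec:model}

There are $m$ independent messages $w_1,\dots,w_m$, each made of $\kappa$ uniform bits. We write $W_A=(w_e:e\in A)$. There are $n$ users $u_1,\dots,u_n$, and $u_i$ holds $W_{A_i}$. The sets $A_i\subseteq[m]$ are public, and the code may depend on them.

In a \emph{decentralized} code, $u_i$ broadcasts $x_i=\mathbf{ENC}_i(W_{A_i})$, and $x=(x_1,\dots,x_n)$. In a \emph{centralized} code, $x$ is any function of all the messages. The \emph{length} $\ell$ is the number of bits in $x$ divided by $\kappa$. Every code must be correct: there are fixed indices $d_i\notin A_i$, the \emph{demands}, such that
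\begin{align}
w_{d_i}=\mathbf{DEC}_i(x,W_{A_i}),\qquad i\in[n].
\end{align}
A code is \emph{$b$-secure} if, for every $i\in[n]$,
\begin{align}
\label{eq:secure}
I(W_B;x,W_{A_i})=0\quad\text{for all } B\subseteq[m]\setminus(A_i\cup\{d_i\})\text{ with } |B|\le b .
\end{align}
It is \emph{secure} if it is $1$-secure, which is the requirement of~\cite{LTopt}. Let $\ell^*$ be the infimum of the lengths of secure decentralized codes over all $\kappa$.

A code is \emph{linear with $k$ subpackets} if each message is viewed as a vector in $\F^k$, for a field with $|\F|^k=2^\kappa$, and
\begin{align}
\label{eq:linear}
x=\sum_{e\in[m]}G_ew_e,\qquad G_e\in\F^{r\times k}.
\end{align}
Its length is $\ell=r/k$. It is \emph{scalar} if $k=1$; the field may be arbitrarily large.

In the \emph{random model} with parameter $p\in(0,1)$, the events $e\in A_i$ are independent and have probability $p$. ``With high probability'' means with probability tending to one as $n\to\infty$ with $p$ fixed.

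\section{Main Contributions}
\label{sec:main}

\begin{thm}[\bf Well separated side information]
\label{thm:det}
There are absolute constants $C_0,C_1\geq1$ with the following property. Let $n\ge3$ and $0<\delta\le1/2$. Put $L=\lceil C_0\delta^{-1}\ln(n/\delta)\rceil$, and let $s\ge C_1L^6$ be an integer.
\begin{enumerate}
\item Suppose that for all distinct $i,j$,
\[
(1-1/L)s\le|A_i|\le s,\qquad |A_i\cap A_j|\le(1-\delta)s .
\]
Then for some $\kappa$ there is an $(s/L)$-secure centralized linear code of length at most $C_1L^6m/s$.
\item Suppose instead that for all distinct $h,i,j$,
\[
(1-1/L)s\le|A_h\cap A_i|\le s,\qquad |A_h\cap A_i\cap A_j|\le(1-\delta)s .
\]
Then for some $\kappa$ there is an $(s/L)$-secure decentralized linear code of length at most $C_1L^6m/s$, in which only two users transmit.
\end{enumerate}
\end{thm}

\begin{thm}[\bf Random side information]
\label{thm:random}
For each $p\in(0,1)$ there are $c,C>0$ such that, in the random model with $m\le\exp(n^{1/4})$, the following hold with high probability.
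\begin{enumerate}
\item If $m\ge C\ln^6n$, then for some $\kappa$ there is a $(cm/\ln n)$-secure decentralized linear code of length at most $C\ln^6n$.
\item Every code, even if centralized, nonlinear and insecure, has length at least $c\sqrt{\ln n}$. If $m\le c\ln n$, no code exists.
\end{enumerate}
In particular, $c\sqrt{\ln n}\le\ell^*\le C\ln^6n$ when $m\ge C\ln^6n$.
\end{thm}

\begin{thm}[\bf Failure of scalar linear codes]
\label{thm:scalar}
For each $p\in(0,1)$ there is $c>0$ such that, in the random model with $m\le\exp(n^{1/4})$, the following holds with high probability. For every $k$, every centralized linear code with $k$ subpackets in which no user can decode two new messages satisfies
\begin{align}
\label{eq:tradeoff}
\ell^2k^3\ge \frac{cn}{\ln^2n}.
\end{align}
In particular, secure scalar linear codes have length at least $\sqrt{cn}/\ln n$, and none exists if $m<\sqrt{cn}/\ln n$.
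\end{thm}

Table~\ref{tab} collects these bounds.

\begin{table}[ht]
\centering
\caption{Length of secure codes in the random model, for fixed $p$ and $m\le\exp(n^{1/4})$. All entries hold with high probability, for both centralized and decentralized codes.}
\label{tab}
\begin{tabular}{||c c c c||}
\hline
Number of messages & Codes & Converse & Achievable\\
\hline\hline
$m\le c\ln n$ & all & infeasible & \\
$m=o(\sqrt n/\ln n)$ & scalar linear & infeasible & \\
any & scalar linear & $\Omega(\sqrt n/\ln n)$ & \\
$m\ge C\ln^6n$ & all & $\Omega(\sqrt{\ln n})$ & $O(\ln^6n)$\\
\hline
\end{tabular}
\end{table}

\begin{rem}
Some separation is necessary in Theorem~\ref{thm:det}. Circular side information with odd $m$ and $s=m-2$ has sets of equal size, and it admits no secure code, linear or not~\cite{LTpriv}. In circular instances neighboring sets differ by one message, so Theorem~\ref{thm:det} does not apply to them.
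\end{rem}

\begin{rem}
Theorem~\ref{thm:det} is an existence result, and its number of subpackets is enormous. By~\eqref{eq:tradeoff}, a secure linear code of polylogarithmic length in the random model needs at least $n^{1/3-o(1)}$ subpackets.
\end{rem}

\section{Proof of Theorem~\ref{thm:det}}
\label{sec:ach}

Pliability lets us restrict the demands to at most $L$ messages. Each of them must then reach an arbitrary subset of the users, with the undemanded messages acting as keys. The next proposition supplies the linear combinations of keys to be used.

A vector $f\in(\F^g)^K$ consists of blocks $f_e\in\F^g$, $e\in K$. For a subspace $V\subseteq(\F^g)^K$ and $S\subseteq K$, put
\[
V[S]=\{f\in V: f_e=0\text{ for all }e\notin S\}.
\]

\begin{prop}
\label{prop}
Let $n,\delta,L,s$ be as in Theorem~\ref{thm:det}. Let $(S_i)_{i\in I}$, with $1\le |I|\le n$, be subsets of a finite set $K$ such that
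\begin{align}
\label{eq:S}
(1-2/L)s\le|S_i|\le s,\qquad |S_i\cap S_j|\le(1-\delta)s\quad(i\ne j).
\end{align}
Let $T\subseteq I$. There are positive integers $g,k$ with $g\le C_1L^5k/s$ such that, over every sufficiently large finite field $\F$, some subspace $V\subseteq(\F^g)^K$ satisfies the following for all $B\subseteq K$ with $|B|\le s/L$:
\begin{itemize}
\item[(P1)] $\dim V[S_i]\ge k$ for $i\in T$;
\item[(P2)] $V[S_i\cup B]=V[S_i]$ for $i\in T$;
\item[(P3)] $V[S_i\cup B]=0$ for $i\in I\setminus T$.
\end{itemize}
\end{prop}

We also use two lemmas, proved in Appendix~\ref{app:linear}.

\begin{lem}
\label{lem:avoid}
Let $0\le h\le g$. Given fewer than $|\F|$ subspaces of $\F^g$, each of dimension at most $h$, there is a subspace of dimension $g-h$ that meets each of them only in zero.
\end{lem}

\begin{lem}
\label{lem:align}
Let $\Lambda$ be a graph on $[N]$, $N\ge2$. Let $D=2^N$ and $|\F|\ge3$. There are subspaces $Q_1,\dots,Q_N\subseteq\F^D$ such that, for $v\ne v'$,
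\[
\dim(Q_v\cap Q_{v'})=\begin{cases}D/4,& vv'\text{ is an edge of }\Lambda,\\ 0,&\text{otherwise.}\end{cases}
\]
\end{lem}

Put $\alpha=\exp(-16)/16$. We fix $C_0$ so large that
\begin{align}
\label{eq:L}
L\ge8,\qquad L\ge3+\frac2\delta\ln n,\qquad 16nL\exp(-\delta L)\le\frac\alpha4 .
\end{align}
The last condition can be met because $nL\exp(-\delta L)\le(n/\delta)\exp(-\delta L/2)\le(n/\delta)^{1-C_0/2}$. The constant $C_1$ is fixed at the end of this section.

\subsection{From Proposition~\ref{prop} to a code}

\paragraph{Demands}
In the centralized case, $|A_1\setminus A_i|\ge(\delta-1/L)s\ge\delta s/2$ for $i\ne1$. A uniform element of $A_1$ therefore lies outside $A_i$ with probability at least $\delta/2$. Draw $\lceil(2/\delta)\ln n\rceil$ such elements independently. By the union bound, with positive probability every $u_i$, $i\ne1$, lacks one of them, and we take it as $d_i$. Choose $d_1\in A_2\setminus A_1$.

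In the decentralized case, draw in the same way from $A_1\cap A_2$ to obtain $d_i$ for all $i\ge3$. Choose $d_2\in(A_1\cap A_3)\setminus A_2$ and $d_1\in(A_2\cap A_3)\setminus A_1$. Each demanded message is then held by $u_1$ or $u_2$.

In both cases the set $\mathcal D$ of demands has at most $L$ elements.

\paragraph{Transmissions}
Fix $d\in\mathcal D$ and put $T_d=\{i:d_i=d\}$. In the centralized case let $K_d=[m]\setminus\mathcal D$ and $I_d=[n]$. In the decentralized case choose a sender $u_h$, $h\in\{1,2\}$, that holds $w_d$, and let $K_d=A_h\setminus\mathcal D$ and $I_d=[n]\setminus\{h\}$. Since $|\mathcal D|\le L\le s/L$, the sets $A_i\cap K_d$, $i\in I_d$, satisfy~\eqref{eq:S}.

Apply Proposition~\ref{prop} for each $d$, over one large field of characteristic two, to obtain $V_d$, $g_d$ and $k_d$. Replacing $V_d$ by a direct sum of copies of itself multiplies $g_d$ and $k_d$ by the same integer and preserves (P1)--(P3). We may thus assume that all $k_d$ equal one number $k$. Then
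\begin{align}
\label{eq:budget}
\sum_{d\in\mathcal D}g_d\le C_1L^6k/s\le k .
\end{align}
View each message as an element of $\F^k$. By~\eqref{eq:budget}, we can select disjoint segments $w_e^{(d)}\in\F^{g_d}$, $d\in\mathcal D$, in every message $w_e$ with $e\notin\mathcal D$.

By (P1), for $i\in T_d$ the annihilator of $V_d[A_i\cap K_d]$ in the dual of $V_d$ has dimension at most $\dim V_d-k$. Lemma~\ref{lem:avoid} gives a $k$-dimensional space of functionals that meets all these annihilators only in zero. A basis of it defines a linear map $\pi_d:V_d\to\F^k$ whose restriction to $V_d[A_i\cap K_d]$ is onto for every $i\in T_d$.

For each $f$ in a basis of $V_d$, the sender of $w_d$ broadcasts
\begin{align}
\label{eq:send}
X_d(f)=\langle\pi_df,\,w_d\rangle+\sum_{e\in K_d}\langle f_e,\,w_e^{(d)}\rangle .
\end{align}
The sender holds every message in this sum. By linearity, all users learn $X_d(f)$ for all $f\in V_d$. The total length is at most $\sum_d mg_d/k\le C_1L^6m/s$.

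\paragraph{Decodability}
Let $d=d_i$. For $f\in V_d[A_i\cap K_d]$, user $u_i$ can subtract the sum over $K_d$ in~\eqref{eq:send}. The vectors $\pi_df$ obtained in this way fill $\F^k$, so $u_i$ recovers $w_d$.

\paragraph{Security constraint}
Fix $i$ and a set $B$ as in~\eqref{eq:secure}, with $|B|\le s/L$. Two linear images of a uniform vector are independent if their row spaces meet only in zero. It therefore suffices to show the following: if a combination $\sum_dX_d(f^d)$, with $f^d\in V_d$, involves only messages in $A_i\cup B$, then it involves no message in $B$.

The segment $w_e^{(d)}$ appears only in $X_d$, so $f^d\in V_d[(A_i\cup B)\cap K_d]$ for each $d$. If $u_i$ is the sender of $w_d$, then $X_d(f^d)$ involves only $A_i$. Otherwise $i\in I_d$. If $d\ne d_i$, then $f^d=0$ by (P3). If $d=d_i$, then $X_d(f^d)$ involves only $A_i\cup\{d_i\}$ by (P2). No term involves $B$, as required.

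\subsection{Proof of Proposition~\ref{prop}}

\begin{rem}
The idea is as follows. One user can be served by the sum of $w_d$ and about $L$ of its own messages, chosen so that every other user lacks several of them. Doing this separately for all users costs $n$ transmissions. We instead draw such sums as paths in a single network whose edges are pieces of messages. The cost is then the size of the network, however many paths share an edge. Each user sees a slightly subcritical part of the network, which has many paths of length $L$ but consists mostly of small trees. Lemma~\ref{lem:align} lets us prescribe which paths can be used. A small leak remains, and a last step removes it exactly.
\end{rem}

\paragraph{The network}
Fix a rational constant $0<\varepsilon\le\alpha/36$ and put
\[
\lambda=\frac{1-2/L}{s},\qquad \rho=\frac{\varepsilon}{L^3},\qquad \Delta=|K|+1 .
\]
Choose an integer $M\ge L$ with
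\begin{align}
\label{eq:M}
2(\Delta+1)(1-1/L)^M\le\lambda L^4\rho^3 .
\end{align}
Regular graphs of any degree at least three and arbitrarily large girth exist~\cite{ES}. Let $\Gamma$ be a $(\Delta+1)$-regular graph of girth greater than $2M+2L$, with vertex set $[N]$. The number of paths with $t$ edges starting at a given vertex is at most $2\Delta^t$, and it is at least $\Delta^t$ when $t\le2L$.

Make the following choices independently. Each edge receives at most one label: it gets each $e\in K$ with probability $\lambda/\Delta$, and is deleted if it gets none. Each vertex is declared a \emph{port} with probability $\rho$.

For $S\subseteq K$, let $\Gamma[S]$ be the graph on $[N]$ formed by the edges with labels in $S$, and put $\mu(S)=\lambda|S|$. A given path with $t$ edges lies in $\Gamma[S]$ with probability $(\mu(S)/\Delta)^t$. For $|B|\le s/L$ and $i\ne j$, conditions~\eqref{eq:S} and $\delta\le1/2$ give
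\begin{align}
\mu(S_i)&\ge(1-2/L)^2\ge1-4/L,\label{eq:mu1}\\
\mu(S_j\cup B)&\le(1-2/L)(1+1/L)\le1-1/L,\label{eq:mu2}\\
\mu(S_i\cap(S_j\cup B))&\le(1-2/L)(1-\delta+1/L)\le1-\delta.\label{eq:mu3}
\end{align}

We need one estimate. Suppose $\mu(S)\le1-1/L$, and fix a path $P$ with $t\ge1$ edges. Condition on its labels, all in $S$, and on its two ends being ports. Any third port in the component of $P$ in $\Gamma[S]$ is joined to a vertex of $P$ by a path of $\Gamma[S]$, possibly of length zero, that uses no edge of $P$. Hence the conditional probability of a third port is at most
\begin{align}
\label{eq:third}
(t+1)\sum_{t'\ge0}2\mu(S)^{t'}\rho\le2(t+1)L\rho .
\end{align}

\paragraph{Flows}
An \emph{$i$-link} is a path in $\Gamma[S_i]$ that has between $L$ and $2L$ edges and whose two ends are ports. Let $\Lambda$ be the graph on $[N]$ that joins the two ends of every $i$-link with $i\in T$. Take subspaces $Q_v\subseteq\F^D$ for $\Lambda$ from Lemma~\ref{lem:align}. They depend on the random outcome, but $D=2^N$ does not.

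Orient the edges arbitrarily. A \emph{flow} assigns a vector of $\F^D$ to each labeled edge, in such a way that the net inflow at each vertex $v$ lies in $Q_v$ if $v$ is a port, and is zero otherwise. The flows form a vector space.

\paragraph{Intended users have many flows}
Let $i\in T$. Call an $i$-link \emph{isolated} if its component in $\Gamma[S_i]$ has no third port. We have $2(2L+1)L\rho\le1/2$, and $(1-4/L)^{2L}\ge\exp(-16)$ since $L\ge8$. By~\eqref{eq:mu1} and~\eqref{eq:third}, the expected number of isolated $i$-links is at least
\[
\frac N2\sum_{t=L}^{2L}(1-4/L)^t\rho^2\cdot\frac12\ \ge\ 4\alpha NL\rho^2 .
\]
Two isolated links in the same component have the same ends, and so coincide because the girth exceeds $4L$. Distinct isolated links are thus disjoint. Along a link with ends $v,v'$ we can send any vector of $Q_v\cap Q_{v'}$, which gives a space of flows of dimension $D/4$. Therefore
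\begin{align}
\label{eq:signal}
\mathbb E\,\dim\{\text{flows supported on }\Gamma[S_i]\}\ge\alpha DNL\rho^2 .
\end{align}

\paragraph{Few edges can leak}
Call a triple $(j,B,e)$ \emph{forbidden} if $j\in I$, $B\subseteq K$, $|B|\le s/L$, $e\in S_j\cup B$, and either $j\notin T$ or $e\notin S_j$. Properties (P2) and (P3) say precisely that $f_e=0$ for every forbidden triple and every $f\in V[S_j\cup B]$.

Fix a forbidden triple and put $S=S_j\cup B$. Call an edge \emph{active} if its label is $e$ and some flow supported on $\Gamma[S]$ is nonzero on it. We bound the expected number of active edges in three cases.

\emph{Case 1: a path of $\Gamma[S]$ with $M$ edges starts at an end of the edge.} By~\eqref{eq:mu2} and~\eqref{eq:M}, the expected number of such edges is at most
\[
N(\Delta+1)\cdot2(1-1/L)^M\le\lambda NL^4\rho^3 .
\]

Outside Case 1, the girth forces the component of the active edge in $\Gamma[S]$ to be a tree, of diameter less than $2M$. Removing the edge splits this tree into two parts. The value of the flow on the edge is, up to sign, the sum of the net inflows over either part. Each part therefore contains a port. So the edge lies on a path $P$ of $\Gamma[S]$ between two ports $v$ and $v'$.

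\emph{Case 2: the tree contains a third port.} We sum over $P$ and over the position of the edge in $P$. By~\eqref{eq:mu2} and~\eqref{eq:third}, the expected number of such edges is at most
\[
\sum_{t\ge1}2N\,t\lambda\,(1-1/L)^{t-1}\rho^2\cdot2(t+1)L\rho=8\lambda NL^4\rho^3 .
\]
Here we used $\sum_{t\ge1}t(t+1)y^{t-1}=2(1-y)^{-3}$.

\emph{Case 3: $v$ and $v'$ are the only ports of the tree.} The nonzero value of the flow then lies in $Q_v\cap Q_{v'}$. Hence $vv'$ is an edge of $\Lambda$, and $v,v'$ are the ends of an $i$-link for some $i\in T$. Since the girth exceeds $2M+2L$, this link is $P$. In particular $e\in S_i$, and so $i\ne j$ because the triple is forbidden. Thus $P$ has between $L$ and $2L$ edges and lies in $\Gamma[S_i\cap S]$. By~\eqref{eq:mu3}, the expected number of such edges is at most
\[
n\sum_{t=L}^{2L}2N\,t\lambda\,(1-\delta)^{t-1}\rho^2\le16nL^2\exp(-\delta L)\,\lambda N\rho^2 .
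\]

We add the three bounds and use~\eqref{eq:L}, $\varepsilon\le\alpha/36$ and $\lambda\le1/s$. This gives
\begin{align}
\label{eq:leak}
\mathbb E\,\#\{\text{active edges}\}\le\bigl(9\varepsilon+16nL\exp(-\delta L)\bigr)\lambda NL\rho^2\le\frac{\alpha NL\rho^2}{2s}.
\end{align}

\paragraph{Removing the randomness}
All the probabilities are rational. We can therefore list $R$ outcomes, with repetitions, so that a uniform entry of the list has exactly the distribution above. Let $V_0$ be the direct sum of their $R$ spaces of flows.

Every label occurs on exactly $RN(\Delta+1)\lambda/(2\Delta)$ edges in the list. Grouping the coordinates by label, we regard $V_0$ as a subspace of $(\F^g)^K$, where
\[
g=RDN\lambda\frac{\Delta+1}{2\Delta}\le \frac{RDN}{s} .
\]
Put $k_0=\alpha RDNL\rho^2/2$. By~\eqref{eq:signal}, $\dim V_0[S_i]\ge2k_0$ for all $i\in T$. For a forbidden triple let
\[
Y_{j,B,e}=\{f_e:f\in V_0[S_j\cup B]\}\subseteq\F^g .
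\]
Vectors in this space vanish outside the coordinates of active edges. By~\eqref{eq:leak}, $\dim Y_{j,B,e}\le k_0/s$. These bounds hold for all users and all triples at once, because averages over the list equal expectations.

\paragraph{Removing the leak}
Let $|\F|$ exceed the number of forbidden triples. Lemma~\ref{lem:avoid} gives a subspace $H\subseteq\F^g$ of codimension at most $k_0/s$ that meets every $Y_{j,B,e}$ only in zero. Define
\[
V=\{f\in V_0: f_e\in H\text{ for all }e\in K\}.
\]
If $(j,B,e)$ is forbidden and $f\in V[S_j\cup B]$, then $f_e\in H\cap Y_{j,B,e}=0$. This proves (P2) and (P3).

For $i\in T$, only the blocks in $S_i$ impose conditions on $V_0[S_i]$. Hence
\[
\dim V[S_i]\ge2k_0-|S_i|\,k_0/s\ge k_0 .
\]
So (P1) holds with $k=\lceil k_0\rceil$. Neither $g$ nor $k$ depends on the field, and
\[
\frac gk\le\frac{2}{\alpha sL\rho^2}=\frac{2}{\alpha\varepsilon^2}\cdot\frac{L^5}{s}.
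\]
Taking $C_1=2/(\alpha\varepsilon^2)$ proves Proposition~\ref{prop}, and with it Theorem~\ref{thm:det}.

\section{Proof of Theorem~\ref{thm:random}}
\label{sec:random}

\subsection{Achievability}
Take $\delta=(1-p)/2$, so that $L=\Theta(\ln n)$, and put $\eta=1/(4L)$. By the Chernoff bound, outside an event of probability $O(n^3\exp(-\eta^2p^3m/3))$, all distinct $h,i,j$ satisfy
\[
(1-\eta)p^2m\le|A_h\cap A_i|\le(1+\eta)p^2m,\qquad |A_h\cap A_i\cap A_j|\le(1+\eta)p^3m .
\]
The exceptional probability tends to zero when $m\ge C\ln^6n$.

Let $s=\lceil(1+\eta)p^2m\rceil$. For large $C$ we have $s\ge C_1L^6$ and
\[
(1-1/L)s\le(1-3\eta)p^2m+1\le(1-\eta)p^2m .
\]
The triple intersections have size at most $ps\le(1-\delta)s$. The second part of Theorem~\ref{thm:det} now gives a code of length at most $C_1L^6/p^2$ that is $(p^2m/L)$-secure.

\subsection{Converse}
Put $p_0=\min(p,1-p)$ and $t=\lfloor\ln n/(2\ln(1/p_0))\rfloor$. With high probability the following holds.
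\begin{itemize}
\item[($*$)] For all disjoint $Y,Z\subseteq[m]$ with $|Y|+|Z|\le t$, some user holds all of $Y$ and none of $Z$.
\end{itemize}
Indeed, there are at most $(2m+1)^t=\exp(o(\sqrt n))$ such pairs, and each fails with probability at most $(1-p_0^t)^n\le\exp(-\sqrt n)$. Assume ($*$). If $m\le t$, some user holds every message, and no code exists.

Now fix a code. A \emph{chain} is a sequence of users with distinct demands in which no user holds the demand of a later user. Given $x$ and all messages not demanded in a chain, the demands of the chain can be decoded in order. Hence $\ell\ge a$, where $a$ is the length of a longest chain. This is the acyclic bound of~\cite{BBJK}.

Suppose that $a(a+1)\le t$. We define sets $Y_1,\dots,Y_{a+1}$ in turn. Let $\mathcal U_j$ be the set of users that hold all of $Y_1\cup\dots\cup Y_{j-1}$. It is nonempty by ($*$). Let $Y_j$ be the set of demands of a longest chain within $\mathcal U_j$. Then $|Y_j|\le a$, and $Y_j$ is disjoint from the earlier sets. A user of $\mathcal U_j$ that holds nothing in $Y_j$ must have its demand in $Y_j$. Otherwise it could be placed in front of that chain.

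By ($*$), for each $j$ some user holds all of $Y_1\cup\dots\cup Y_{j-1}$ and none of $Y_j\cup\dots\cup Y_{a+1}$. Its demand lies in $Y_j$. These $a+1$ users form a chain, which is a contradiction. Therefore $a(a+1)>t$, and $\ell\ge a>\sqrt t-1$.

\section{Proof of Theorem~\ref{thm:scalar}}
\label{sec:scalar}

We show that a fixed linear code fails for a constant fraction of random users. We then show that short codes with few subpackets have too few degrees of freedom to avoid this for $n$ given users.

For matrices as in~\eqref{eq:linear} and $U\subseteq[m]$, put $E(U)=\sum_{e\in U}\im G_e\subseteq\F^r$. Consider a user who lacks exactly the messages in $U$. It can decode $w_e$, $e\in U$, if and only if every vector in the kernel of $(G_{e'})_{e'\in U}$ vanishes on block $e$. Equivalently,
\[
\dim E(U)-\dim E(U\setminus\{e\})=k .
\]
Let $\nu(U)$ be the number of such $e\in U$. The codes in the theorem have $\nu(U_i)=1$ for all $i$, where $U_i=[m]\setminus A_i$.

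The next two lemmas are proved in Appendix~\ref{app:scalar}. In both, the matrices are fixed, and $U$ contains each index independently with probability $1-p$. Put $\gamma=p(1-p)/80$.

\begin{lem}
\label{lem:anti}
For every $J\subseteq[m]$, we have $\Pr[\nu(U\cap J)\ne1]\ge2\gamma$.
\end{lem}

\begin{lem}
\label{lem:core}
For every integer $\tau\ge2$ there are sets $J_0\subseteq J\subseteq[m]$ with the following properties. We have $|J|\le\tau r$, and $\im G_e\subseteq E(J_0)$ for all $e\notin J$. Moreover, with probability at least $1-\tau r^2p^{\tau-1}$,
\begin{align}
\label{eq:thick}
E(J_0)\subseteq E\bigl((U\cap J)\setminus\{e\}\bigr)\quad\text{for all }e\in J .
\end{align}
\end{lem}

We also use two published results.
\begin{itemize}
\item \emph{Sampling bound}~\cite{HW,BEHW}. Let $\mathfrak F$ be a family of events in a finite probability space. Suppose that its members have at most $\Pi$ distinct intersections with any set of at most $2n$ points, and that $n\ge8/\gamma$. Draw $n$ independent points. The probability that some member of $\mathfrak F$ of probability greater than $\gamma$ contains none of them is at most $2\Pi\,2^{-\gamma n/2}$.
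\item \emph{Zero patterns}~\cite{RBG}. Over any field, $h$ polynomials of degree at most $r$ in $y$ variables have at most $\binom{hr+y}{y}\le(hr+1)^y$ patterns of zero and nonzero values.
\end{itemize}

\subsection{An event that all users must avoid}
Since $\ell^2k^3=r^2k$, we must exclude all codes with $r^2k<cn/\ln^2n$. For large $n$, such codes have $r\le\sqrt n$ and $k\le n$. Choose $\tau=\Theta(\ln n)$, depending only on $n$ and $p$, with $\tau np^{\tau-1}<\gamma$.

Take such a code, and take $J_0,J$ from Lemma~\ref{lem:core}. If $U$ satisfies~\eqref{eq:thick}, then $E(U)=E(U\cap J)$, and $E(U\setminus\{e\})=E((U\cap J)\setminus\{e\})$ for every $e$. Consequently $\nu(U)=\nu(U\cap J)$. So no $U_i$ belongs to the event
\[
\mathcal R=\{U\subseteq[m]: U\text{ satisfies~\eqref{eq:thick} and }\nu(U\cap J)\ne1\}.
\]
By the two lemmas, $\Pr[\mathcal R]>\gamma$.

\subsection{Counting these events}
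Let $\mathfrak F$ be the family of the events $\mathcal R$ obtained from all matrices with $r^2k<cn/\ln^2n$, over all finite fields of characteristic two. This family does not depend on the users. We regard all entries as elements of the algebraic closure $\overline{\F}_2$.

Fix $2n$ subsets of $[m]$. The number of choices of $(r,k,J,J_0)$ is at most $n^2(2m+1)^{\tau\sqrt n}=\exp(o(n))$. For each choice, $\mathcal R$ depends only on the entries of $G_e$, $e\in J$. We treat these as $y\le\tau r^2k$ variables.

Whether a given $U$ belongs to $\mathcal R$ is determined by the ranks of at most $2|J|+1$ submatrices. Their index sets are $U\cap J$ and, for $e\in J$, the sets $(U\cap J)\setminus\{e\}$ and $((U\cap J)\setminus\{e\})\cup J_0$.

A submatrix $G'$ has rank at least $j$, for $1\le j\le r$, if and only if $\det(XG'X')\ne0$. Here $X$ has $j$ rows, $X'$ has $j$ columns, and their entries are new indeterminates. Adjoin all these indeterminates to $\overline{\F}_2$. Over the resulting field, each determinant is a polynomial of degree at most $r$ in the $y$ variables.

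Membership of all $2n$ sets is thus determined by the zero pattern of at most $2n(2\tau r+1)r=n^{O(1)}$ polynomials. It follows that
\[
\ln\Pi\le o(n)+O\Bigl(\tau\cdot\frac{cn}{\ln^2n}\cdot\ln n\Bigr)=o(n)+O(cn),
\]
where the implied constant depends only on $p$. For small $c$, the quantity $2\Pi\,2^{-\gamma n/2}$ tends to zero. With high probability, every member of $\mathfrak F$ then contains some $U_i$, and none of the codes under consideration exists. This proves~\eqref{eq:tradeoff}.

Finally, deleting redundant rows reduces any scalar linear code to length at most $m$ without changing what the users learn. This gives the last assertion of the theorem.

\section{Conclusion}
\label{sec:end}

For random side information with $C\ln^6n\le m\le\exp(n^{1/4})$, secure decentralized PICOD has optimal length $(\ln n)^{\Theta(1)}$ with high probability. Scalar linear codes need polynomial length, or do not exist. Three questions remain open. The exponent of $\ln n$ lies between $1/2$ and $6$, and we have not determined it. We do not know whether polynomially many subpackets suffice for polylogarithmic length. Finally, the construction needs all users to be close to the same percolation threshold, so it does not cover users who store very different numbers of messages.

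\appendices

\section{Proofs of Lemmas~\ref{lem:avoid} and~\ref{lem:align}}
\label{app:linear}

\subsection{Lemma~\ref{lem:avoid}}
Call the given subspaces $Y_j$; if there are none, the claim is trivial. Suppose that $H$ meets each $Y_j$ only in zero and that $\dim H<g-h$. Each $H+Y_j$ is then a proper subspace, so their union has fewer than $|\F|^g$ elements. Adding a vector outside this union increases $\dim H$ and keeps all intersections zero. Start from $H=0$ and repeat.

\subsection{Lemma~\ref{lem:align}}
We use the familiar device of shift operators that commute up to a prescribed scalar. Identify $\F^D$ with the space of functions $\phi:\{0,1\}^N\to\F$, and let $1_v$ be the $v$th unit vector of $\{0,1\}^N$. Fix $z\in\F\setminus\{0,1\}$ and define
\begin{align*}
c_v(y)&=\prod_{j<v,\ jv\notin\Lambda}z^{y_j},\\
Q_v&=\{\phi:\ \phi(y+1_v)=c_v(y)\phi(y)\text{ whenever }y_v=0\}.
\end{align*}
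Let $v<v'$. The cube splits into $D/4$ squares $\{y,\,y+1_v,\,y+1_{v'},\,y+1_v+1_{v'}\}$ with $y_v=y_{v'}=0$. Each equation defining $Q_v\cap Q_{v'}$ involves a single square. On a square, the value $\phi(y)$ determines the other three values. The only remaining condition is that the two routes to the opposite corner agree:
\[
c_{v'}(y+1_v)\,c_v(y)\,\phi(y)=c_v(y+1_{v'})\,c_{v'}(y)\,\phi(y).
\]
We have $c_v(y+1_{v'})=c_v(y)$ because $v'>v$. If $vv'\in\Lambda$, then also $c_{v'}(y+1_v)=c_{v'}(y)$. The condition then always holds, and each square contributes one dimension. Otherwise $c_{v'}(y+1_v)=z\,c_{v'}(y)$, and the condition forces $\phi(y)=0$.

\section{Proofs of Lemmas~\ref{lem:anti} and~\ref{lem:core}}
\label{app:scalar}

\subsection{Lemma~\ref{lem:anti}}
For $A\subseteq J$, let $\mathrm{cl}(A)$ be the set of $e\in J$ for which $w_e$ is determined by $W_A$ and $\sum_{e'\in J}G_{e'}w_{e'}$. The map $\mathrm{cl}$ is increasing, and $\mathrm{cl}(A\cup\{e\})=\mathrm{cl}(A)$ whenever $e\in\mathrm{cl}(A)$. For the random set $A=J\setminus U$ we have $\nu(U\cap J)=|\mathrm{cl}(A)\setminus A|$.

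Let $\beta$ be the probability that this number differs from one, and suppose that $\beta<2\gamma=p(1-p)/40$. Let $\mathcal E_e$ be the event $e\in\mathrm{cl}(A\setminus\{e\})$. It is increasing in $A$ and independent of the event $e\in A$.

Suppose that $|\mathrm{cl}(A)\setminus A|=1$ and that $\mathcal E_e$ holds for some $e\in A$. Then $A'=A\setminus\{e\}$ has $|\mathrm{cl}(A')\setminus A'|=2$, and $e$ is one of these two elements. So each $A'$ arises from at most two sets $A$. The outcome $A$ is $p/(1-p)$ times as likely as $A'$. Such sets $A$ therefore have total probability at most $2p\beta/(1-p)$.

It follows that, outside an event of probability at most
\[
\beta+\frac{2p\beta}{1-p}\le\frac{2\beta}{1-p}<\frac p{20},
\]
exactly one event $\mathcal E_e$ occurs, and its index is not in $A$. In particular $p\Pr[\mathcal E_e]=\Pr[\mathcal E_e,\ e\in A]<p/20$. Thus each $\mathcal E_e$ has probability below $0.05$, while their union has probability above $0.95$.

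By adding the events one at a time, we find a subfamily whose union has probability between $0.4$ and $0.45$. The union of the remaining events has probability at least $0.5$. Harris's inequality~\cite{Harris} states that increasing events under a product measure are nonnegatively correlated. Hence both unions occur with probability at least $0.2$. But two different events $\mathcal E_e$ occur with probability below $0.05$. This is a contradiction.

\subsection{Lemma~\ref{lem:core}}
The argument is in the spirit of Karger's sampling results for matroids~\cite{Karger}. For $J\subseteq[m]$ and a subspace $Y\subseteq\F^r$, put
\[
\psi_J(Y)=|\{e\in J:\im G_e\subseteq Y\}|-\tau\dim Y .
\]
This function is integer valued and satisfies
\[
\psi_J(Y)+\psi_J(Y')\le\psi_J(Y\cap Y')+\psi_J(Y+Y').
\]
Its maximizers are therefore closed under intersection.

Let $Z$ maximize $\psi_{[m]}$. Choose $J$ minimal under inclusion subject to two conditions: $Z$ maximizes $\psi_J$, and $\im G_e\subseteq Z$ for all $e\notin J$. Let $Z_0\subseteq Z$ be the smallest maximizer of $\psi_J$.

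Suppose that $\im G_e\subseteq Z_0$ for some $e\in J$. Deleting $e$ from $J$ lowers the value at every maximizer by exactly one and raises no value. By integrality $Z$ remains a maximizer, which contradicts the minimality of $J$. No such $e$ exists, so $\psi_J(Z_0)\le0$. Therefore
\[
|J|-\tau r=\psi_J(\F^r)\le\psi_J(Z_0)\le0 .
\]

Put $J_0=\{e\in J:\im G_e\subseteq Z\}$. For every subspace $Y\subseteq Z$, the inequality $\psi_J(Z)\ge\psi_J(Y)$ reads
\begin{align}
\label{eq:cut}
|\{e\in J_0:\im G_e\not\subseteq Y\}|\ge\tau(\dim Z-\dim Y).
\end{align}
Taking $Y=E(J_0)$ shows that $E(J_0)=Z$.

It remains to bound the probability that~\eqref{eq:thick} fails. Fix $e\in J$. Let the elements of $J_0\setminus\{e\}$ arrive at independent exponential times of rate one. The set that has arrived by time $\ln(1/p)$ has the distribution of $(U\cap J_0)\setminus\{e\}$. Let $\xi(t)$ be the codimension in $Z$ of the sum of the spaces $\im G_{e'}$ that have arrived by time $t$.

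When $\xi(t)\ge1$, inequality~\eqref{eq:cut} shows that at least $\tau\xi(t)-1\ge(\tau-1)\xi(t)$ of the elements still to arrive would lower $\xi$. Thus
\[
\frac{d}{dt}\mathbb E\,\xi(t)\le-(\tau-1)\,\mathbb E\,\xi(t),
\]
and so $\Pr[\xi(\ln(1/p))\ge1]\le rp^{\tau-1}$. A union bound over the at most $\tau r$ elements $e\in J$ completes the proof.

\begin{thebibliography}{99}

\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{BF} S.~Brahma and C.~Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015.

\bibitem{SF} L.~Song and C.~Fragouli, ``A polynomial-time algorithm for pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{PW} A.~Porter and M.~Wootters, ``Embedded index coding,'' arXiv:1904.02179, 2019.

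\bibitem{LTdec} T.~Liu and D.~Tuninetti, ``Decentralized pliable index coding,'' arXiv:1904.05272, 2019.

\bibitem{DSC} S.~H. Dau, V.~Skachek, and Y.~M. Chee, ``On the security of index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.

\bibitem{PIC} V.~Narayanan, J.~Ravi, V.~K. Mishra, B.~K. Dey, N.~Karamchandani, and V.~M. Prabhakaran, ``Private index coding,'' arXiv:2006.00257, 2020.

\bibitem{SR} S.~Sasi and B.~S. Rajan, ``On pliable index coding,'' arXiv:1901.05809, 2019.

\bibitem{LTpriv} T.~Liu and D.~Tuninetti, ``Private pliable index coding,'' arXiv:1904.04468, 2019.

\bibitem{LTsec} T.~Liu and D.~Tuninetti, ``Secure decentralized pliable index coding,'' arXiv:2001.03810, 2020.

\bibitem{LTopt} T.~Liu and D.~Tuninetti, ``Optimal linear coding schemes for the secure decentralized pliable index coding problem,'' arXiv:2010.10494, 2020.

\bibitem{PAKS} A.~Padmanabhan, D.~Arun Bindhu, N.~S. Karat, and S.~Sasi, ``Secure decentralized pliable index coding for target data size,'' arXiv:2602.03579, 2026.

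\bibitem{AA} B.~Applebaum and B.~Arkis, ``On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate,'' \emph{Proc. TCC}, 2018.

\bibitem{ABFNP} B.~Applebaum, A.~Beimel, O.~Farr\`as, O.~Nir, and N.~Peter, ``Secret-sharing schemes for general and uniform access structures,'' \emph{Proc. EUROCRYPT}, 2019.

\bibitem{ABGMM} N.~Alon, I.~Balla, L.~Gishboliner, A.~Mond, and F.~Mousset, ``The minrank of random graphs over arbitrary fields,'' \emph{Israel J. Math.}, vol.~235, 2020.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, 1963.

\bibitem{HW} D.~Haussler and E.~Welzl, ``$\epsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, no.~4, 1989.

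\bibitem{RBG} L.~R\'onyai, L.~Babai, and M.~K. Ganapathy, ``On the number of zero-patterns of a sequence of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~14, no.~3, 2001.

\bibitem{Harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.

\bibitem{Karger} D.~R. Karger, ``Random sampling and greedy sparsification for matroid optimization problems,'' \emph{Math. Programming}, vol.~82, 1998.

\end{thebibliography}
\end{document}
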